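# Private estimation of unknown manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction, under $(\varepsilon,\delta)$-differential privacy, of an unknown $d$-dimensional manifold of smoothness $\beta\ge2$ in $\mathbb R^D$ from $n$ samples with bounded noise. We determine the minimax Hausdorff risk up to constants, jointly in $n$, $D$, $\varepsilon$, $\delta$ and the noise level, for all $\delta\le (nD)^{-3}$. Without noise, the required sample size grows like $D^{d/(2\beta+2d)}$, up to logarithms, when $\delta$ is polynomially small. Manifold structure therefore lowers the usual $\sqrt D$ cost of privacy, but cannot remove it. In this regime the rate is attained by a polynomial-time estimator that adapts to the smoothness and to the noise. It fits local polynomials at a fine scale and releases their projection onto a coarser scale selected from the data. Under pure privacy, the cost remains linear in $D$.

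## 1. Introduction

Low-dimensional structure is a common explanation of why learning from high-dimensional data is possible. It is less clear whether the explanation survives when the data are sensitive. A private algorithm must hide each record in every direction in which that record could have moved. If the data lie on a known manifold, there are few such directions. If the manifold is unknown, it is itself sensitive information, and has to be learned privately. In this paper we determine what this costs.

Without privacy, a $d$-dimensional manifold with reach bounded below can be recovered from $n$ noiseless samples with Hausdorff error $(\log n/n)^{2/d}$, which is optimal (Genovese et al., 2012; Kim and Zhou, 2015). Smoothness $\beta$ improves the error to $(\log n/n)^{\beta/d}$ (Aamari and Levrard, 2019). These rates do not involve the ambient dimension $D$. With privacy, even the mean of a distribution on the unit ball requires about $\sqrt D/\varepsilon$ records (Bun et al., 2014; Steinke and Ullman, 2016), or $D/\varepsilon$ when $\delta=0$ (Hardt and Talwar, 2010).

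For linear structure the picture is well developed. Private principal component analysis pays polynomially in $D$ in the worst case (Dwork et al., 2014). However, a subspace that contains the data, or nearly does, can be learned from a number of records independent of $D$ (Singhal and Steinke, 2021). Peter et al. (2024) and Tsfadia (2024) quantify how near the data must be.

For nonlinear structure, most results assume that the space is public (Reimherr et al., 2021; Boedihardjo et al., 2024; Jiang et al., 2026). For unknown manifolds, Wu et al. (2026) denoise query points using privatized local means and tangent spaces. The statistical query algorithms of Aamari and Knop (2021) can also be privatized, but their number of queries is at least linear in $D$, and Gaussian perturbation of the answers again costs $\sqrt D$. To our knowledge, the optimal private rate has not been determined, nor has it been settled whether $o(\sqrt D)$ records can suffice.

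We answer both questions. We first obtain local coordinates from a random projection (Baraniuk and Wakin, 2009), a device used for private clustering by Nissim et al. (2016). We then fit piecewise polynomials in these coordinates and select a resolution by thresholding differences between scales, as in multiscale regression (Binev et al., 2007; Liao et al., 2021). The main point is to separate the scale at which we fit from the scale at which we release. Coarse averages of a fine fit are much less sensitive to one record than a direct coarse fit, for the same reason that randomized quadrature of smooth functions has small variance (Bakhvalov, 1959).

Put $\ell=\min\{\log(1/\delta),D+\log n\}$ and let $\sigma$ bound the noise. We prove that the minimax risk has order
$$
\min\Big\{1,\ \omega+\Big(\frac{\omega\sqrt{D\ell}}{\varepsilon n}\Big)^{\frac{\beta}{\beta+d}}\Big\},
\qquad \omega=\sigma+\Big(\frac{\ell}{\varepsilon n}\Big)^{\beta/d}.
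$$
The result is (i) *sharp*, with no logarithmic gap, and (ii) *uniform* over approximate and pure privacy. For polynomially small $\delta$ the estimator is moreover (iii) *adaptive* to $\beta$ and $\sigma$, and (iv) *polynomial-time*. For noiseless curves and surfaces of bounded curvature, the factor $\sqrt D$ in the sample size becomes $D^{1/6}$ and $D^{1/4}$, respectively.

After fixing notation and the model, we construct private coordinates in Section 2. Section 3 presents the estimators and the upper and lower bounds, and Section 4 discusses running time. The theorems are proved in Section 5, and two auxiliary results in Appendix A.

**Notation.** The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $d,q,\tau,L,f$ below. We write $|x|$ for the Euclidean norm, $B_t(x)$ for a closed ball and $d_H$ for the Hausdorff distance. A dyadic number is one of the form $2^{-j}$, $j\ge0$. With $b=\lceil\beta\rceil-1$, the norm $\|\varphi\|_\beta$ is the maximum of the supremum operator norms of the derivatives of orders $0,\dots,b$ and the $(\beta-b)$-Hölder constant of the $b$-th derivative.

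**Setup.** Fix integers $d,q\ge1$ and numbers $\tau\in(0,1]$, $L\ge1$, $f>0$. For some $\beta\in[2,q+1]$ and $\sigma\ge0$, we observe $X_i=Y_i+\zeta_i$, $i=1,\dots,n$, under the following assumptions.

- **(A1)** $\mathcal M\subset B_1(0)\subset\mathbb R^D$ is a compact $d$-dimensional submanifold without boundary, with tangent spaces $T_p$. For each $p\in\mathcal M$ there is a map $\varphi_p:T_p\cap B_\tau(0)\to T_p^\perp$ with $\varphi_p(0)=0$, $d\varphi_p(0)=0$ and $\|\varphi_p\|_\beta\le L$. The image of $\psi_p(v):=p+v+\varphi_p(v)$ lies in $\mathcal M$ and contains $\mathcal M\cap B_\tau(p)$.
- **(A2)** The law of $Y_i$ has density at least $f$ with respect to the volume measure of $\mathcal M$.
- **(A3)** The pairs $(Y_i,\zeta_i)$ are i.i.d., and $|\zeta_i|\le\sigma$. The noise need not be centered or independent of $Y_i$.

Assumption (A1) is the usual condition of bounded reach and smoothness, written in terms of local graphs. Together with (A2), it implies that for $t\le1$
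$$
\mathbb P\{Y_i\in B_t(p)\}\gtrsim t^d\quad(p\in\mathcal M),\qquad\text{and $t$-separated subsets of $\mathcal M$ have $\lesssim t^{-d}$ points.}\tag{1}
$$

An estimator $\widehat{\mathcal M}$ is a randomized map from data sets to nonempty compact subsets of $\mathbb R^D$. It is $(\varepsilon,\delta)$-private if
$$\mathbb P\{\widehat{\mathcal M}(x)\in E\}\le e^\varepsilon\,\mathbb P\{\widehat{\mathcal M}(x')\in E\}+\delta$$
for all events $E$ and all *neighbors* $x,x'\in(\mathbb R^D)^n$, that is, data sets differing in one record. This is required whether or not the data follow the model. Let $\mathcal R$ be the infimum, over private estimators, of the supremum of $\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)$ under (A1)–(A3).

Throughout, we assume
$$n\ge2,\qquad D\ge d+2,\qquad n^{-1/2}\le\varepsilon\le1,\qquad 0\le\delta\le(nD)^{-3}.$$
Each theorem specifies a number $\ell\ge\log(nD)$, in terms of which we define
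$$
\omega:=\sigma+\Big(\frac{\ell}{\varepsilon n}\Big)^{\beta/d},\qquad
B:=\frac{\omega\sqrt{D\ell}}{\varepsilon n},\qquad
\Phi:=\min\{1,\ \omega+B^{\beta/(\beta+d)}\}.
$$
We also set $\eta:=n^{-(q+1)}$. Note that $\eta\le\omega$ and $\ell/(\varepsilon n)\le\omega^{d/\beta}$.

## 2. Private local coordinates

We use three standard mechanisms (Dwork and Roth, 2014, Chapter 3). A statistic has *sensitivity* $\Delta$ if it changes by at most $\Delta$ between neighbors.

- **Exponential mechanism.** If a score $u$ has sensitivity 1, then sampling with density proportional to $e^{\varepsilon'u/2}$ with respect to a fixed measure is $(\varepsilon',0)$-private.
- **AboveThreshold.** Given $J$ ordered queries of sensitivity $\Delta$, add independent Laplace noise of scale $4\Delta/\varepsilon'$ to each. Return the first one, if any, that exceeds a common Laplace threshold of scale $2\Delta/\varepsilon'$. Releasing its index is $(\varepsilon',0)$-private. Define the *slack* $a=(8\Delta/\varepsilon')\log((J+1)/\gamma)$. With probability at least $1-\gamma$, the returned query is at least $-a$ and every rejected query is at most $a$.
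- **Gaussian mechanism.** For $\varepsilon'<1$ and Euclidean sensitivity $\Delta$, adding independent Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta')}/\varepsilon'$ to each coordinate is $(\varepsilon',\delta')$-private.

In each case, the privacy inequality for a given pair of neighbors uses the sensitivity bound only for that pair.

Our first step produces coordinate functions on $\mathcal M$ without locating any point of $\mathcal M$ in $\mathbb R^D$. Let $I=[-\frac12,\frac12)^d$. The small constants $\rho,\kappa$ and the constant integer $K$ are chosen in Appendix A.

> **Algorithm 1: Private atlas**
>
> 1. Draw an $m\times D$ matrix $\Pi$ with independent uniform entries $\pm m^{-1/2}$, where $m=\lceil C\log(nD)\rceil$. Let $\mathcal Z=(\rho^2m^{-1/2}\mathbb Z^m)\cap B_3(0)$.
> 2. Draw $S=(z_1,\dots,z_K)\in\mathcal Z^K$ with probability proportional to $e^{\varepsilon u(S)/8}$, where
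> $$u(S)=\min\Big\{\min_a\#\{i:|\Pi X_i-z_a|\le5\rho^2\},\ \ \kappa n-\#\{i:\operatorname{dist}(\Pi X_i,S)>5\rho^2\}\Big\}.$$
> 3. For each $a$, choose $d$ vectors $z-z_a$, with $z\in S\cap B_\rho(z_a)$, that span the largest volume. Let the rows of $A_a\in\mathbb R^{d\times m}$ be an orthonormal basis of a $d$-dimensional subspace containing them.
> 4. Output the charts
> $$\pi_a(x)=A_a(\Pi x-z_a)/\rho,\qquad U_a=\{x:|\Pi x-z_a|\le2\sqrt d\,\rho,\ \pi_a(x)\in I\}.$$

**Proposition 1.** *Algorithm 1 is $(\varepsilon/4,0)$-private. If $\omega\le c$, then with probability at least $1-C\eta$ there are maps $g_a:I\to\mathcal M$, $a=1,\dots,K$, such that:*

*(a) every point of $\mathcal M$ is within $C\eta$ of $\bigcup_a g_a(I)$;*

*(b) $|X_i-g_a(\pi_a(X_i))|\lesssim\sigma+\eta$ whenever $X_i\in U_a$;*

*(c) for each cube $Q\subset I$ of side $t$, some polynomial $H:\mathbb R^d\to\mathbb R^D$ of degree at most $q$ satisfies $\sup_Q|g_a-H|\lesssim t^\beta+\eta$;*

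*(d) if a cube $Q\subset I$ has center $u$ and side $t\ge C(\sigma+\eta)$, and $|Y_i-g_a(u)|\le ct$, then $X_i\in U_a$ and $\pi_a(X_i)\in Q$.*

The proof is in Appendix A. It remains to estimate the maps $g_a$.

## 3. Multiscale private reconstruction

For dyadic $t$, let $\Lambda_t$ be the collection of dyadic cubes of side $t$ in $K$ disjoint copies of $I$, one for each chart. We write $g$ for the map equal to $g_a$ on the $a$-th copy. For a cube $Q$, let $\mathcal P_Q$ be the space of $\mathbb R^D$-valued polynomials on $Q$ of degree at most $q$, with the Euclidean norm
$$\|H\|_Q^2=\frac1{\operatorname{vol}Q}\int_Q|H|^2 .$$
Its dimension is $ND$, where $N=\binom{d+q}{d}$. Expanding in an orthonormal basis of scalar polynomials shows that $\|H\|_Q\asymp\sup_Q|H|$.

Fix $N$ disjoint cubes of constant side in $I$, around a unisolvent set of points. Take them so small that interpolation at any choice of one point from each is well posed, with uniformly bounded Lagrange polynomials. Their rescaled copies in $Q$ are the *node cubes* of $Q$.

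At scale $t$, split the indices $1,\dots,n$ into $k_t=\lceil c_0nt^d\rceil$ fixed blocks of nearly equal size. Consider a block $b$ and a cube $Q\in\Lambda_t$ in chart $a$. For each node cube of $Q$, take the first index $i$ in the block such that $X_i\in U_a$ and $\pi_a(X_i)$ lies in that node cube. The *local fit* $H_{Q,b}\in\mathcal P_Q$ interpolates the $N$ pairs $(\pi_a(X_i),X_i)$. If some node cube has no such index, the fit is undefined. For a fixed atlas and scale,
$$\text{replacing one record changes the fits of only one block, in at most $2K$ cubes.}\tag{2}$$

**Lemma 2.** *There are constants $c_0\le 1$ and $C_1,C_2\ge1$ such that, if $\omega\le c$, the following hold together with the conclusions of Proposition 1, with probability at least $1-C\eta$.*

*(a) Every defined fit on a cube $Q\in\Lambda_t$ satisfies $\sup_Q|H_{Q,b}-g|\le C_1(t^\beta+\sigma+\eta)$.*

*(b) If $t\ge C_2(\sigma+\eta+(\log n/n)^{1/d})$, then every $Q\in\Lambda_t$ has at least $0.9k_t$ defined fits.*

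The proof is in Appendix A.

Both of our estimators release a piecewise polynomial $\widehat g$. The set $\widehat{\mathcal M}$ is the closure of its image, projected onto the unit ball. Thus $d_H(\widehat{\mathcal M},\mathcal M)\le2$ always, and on the event of Proposition 1,
$$d_H(\widehat{\mathcal M},\mathcal M)\le\sup|\widehat g-g|+C\eta.\tag{3}$$

### 3.1 Pure privacy

When $\delta=0$ we proceed from coarse to fine scales. Each estimate confines the next one to a small ball, as in iterative private mean estimation (Biswas et al., 2020).

Let $s$ be the least dyadic number that is at least $C_4(\sigma+\eta+(\ell/(\varepsilon n))^{1/d})$. If there is none, output $\{0\}$. Otherwise run Algorithm 1, and for $t=1,\frac12,\dots,s$ set
$$\lambda_t=C_1(t^\beta+\sigma+\eta),\qquad \varepsilon_t=\tfrac18\varepsilon\sqrt{s/t},\qquad u_Q(H)=\#\{b:\|H-H_{Q,b}\|_Q\le3\lambda_t\}.$$
For each $Q\in\Lambda_t$, consider the ball in $\mathcal P_Q$ of radius $C_3\lambda_t$ around the restriction of the polynomial drawn for the parent of $Q$, or around $0$ if $t=1$. Draw $\widehat H_Q$ from this ball with density proportional to $\exp(\varepsilon_tu_Q/(4K))$. Finally, let $\widehat g=\widehat H_Q$ on each $Q\in\Lambda_s$.

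**Theorem 3.** *Let $\ell=D+\log n$. For suitable constants $C_3,C_4$, this estimator is $(\varepsilon,0)$-private and satisfies $\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)\lesssim\min\{1,\omega\}$.*

### 3.2 Approximate privacy

The preceding estimator needs about $D/\varepsilon$ records in each cube, and it needs to know $\beta$ and $\sigma$. When $\delta>0$, both requirements can be avoided.

Let $\ell=\log(1/\delta)$ and $s_0=C_5(\ell/(\varepsilon n))^{1/d}$. A *radius* is a dyadic number $\lambda\ge\eta$ with $s_0+\lambda\le1$. Given a radius, let $s=s(\lambda)$ be the least dyadic number that is at least $s_0+\lambda$, and let $k=k_s$. On each $Q\in\Lambda_s$, define
$$
w_b=\Big(\#\{b':\|H_{Q,b}-H_{Q,b'}\|_Q\le\lambda\}-\frac{2k}3\Big)_+,\qquad
W_Q=\frac1k\sum_bw_b,\qquad
\bar H|_Q=\frac{\sum_bw_bH_{Q,b}}{\sum_bw_b}.
$$
Undefined fits are not counted and have weight zero, and $\bar H|_Q=0$ if all weights vanish. The quantity $W(\lambda)=\min_QW_Q$ measures agreement among the blocks. This step combines sample-and-aggregate (Nissim et al., 2007) with propose-test-release (Dwork and Lei, 2009), using weights of the kind introduced by Tsfadia et al. (2022) and Ashtiani and Liaw (2022).

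For dyadic $r\ge s$, let $\operatorname{Proj}_r$ be the orthogonal projection, with respect to Lebesgue measure, onto the piecewise polynomials of degree at most $q$ on $\Lambda_r$. The difference between the two scales is
$$E_r=\max_{Q\in\Lambda_s}\|\bar H-\operatorname{Proj}_r\bar H\|_Q .$$

The projection has bias of order $r^\beta+\omega$. We will see that one record moves it by only $\lambda/(nr^d)$, where $\lambda\lesssim\omega$. The corresponding bound for a direct fit at scale $r$ would be $(r^\beta+\sigma)/(nr^d)$. The algorithm refines the partition until $E_r$ falls below the size of the noise required for privacy. The constant $C_6$ comes from Lemma 6.

> **Algorithm 2: Adaptive private reconstruction**
>
> 1. Run Algorithm 1.
> 2. Apply AboveThreshold, with budget $\varepsilon/4$ and sensitivity 2, to the queries $W(\lambda)-k_{s(\lambda)}/10$, in increasing order of the radius. If no radius is returned, output $\{0\}$. Otherwise keep the returned $\lambda$, with its $s$, $k$ and $\bar H$.
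> 3. For $r=1,\frac12,\dots,s$, put
> $$\varsigma_r=\frac{8C_6\lambda\sqrt\ell}{\varepsilon nr^d},\qquad \nu_r=\varsigma_r\sqrt{D+\log n}.$$
> Apply AboveThreshold, with budget $\varepsilon/4$ and sensitivity $C_6\lambda/k$, to the queries $\nu_r-E_r$. Let $\widehat r$ be the returned scale, or $s$ if there is none.
> 4. Release $\widehat g=\operatorname{Proj}_{\widehat r}\bar H+\varsigma_{\widehat r}\,G$, where $G$ is a standard Gaussian vector in $\bigoplus_{R\in\Lambda_{\widehat r}}\mathcal P_R$.

**Theorem 4.** *Let $\delta>0$ and $\ell=\log(1/\delta)$. For a suitable constant $C_5$, Algorithm 2 is $(\varepsilon,\delta)$-private. It uses neither $\beta$ nor $\sigma$, and for every $\beta\in[2,q+1]$ and $\sigma\ge0$:*

*(a) $\mathbb P\{d_H(\widehat{\mathcal M},\mathcal M)>C\Phi\}\le Cn^{-(q+1)}$;*

*(b) $\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)\lesssim\Phi$.*

### 3.3 Optimality

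Our main result states that the better of the two estimators is optimal, provided the model contains the small perturbations of one fixed manifold.

**Theorem 5.** *Suppose that $\tau$ and $f$ are small enough and $L$ is large enough, in terms of $d$ and $q$ only. With $\ell=\min\{\log(1/\delta),D+\log n\}$, we have $\mathcal R\asymp\Phi$.*

For $\sigma=0$, the theorem reads
$$
\mathcal R\asymp\min\Big\{1,\ \Big(1+\frac D\ell\Big)^{\frac{\beta}{2\beta+2d}}\Big(\frac{\ell}{\varepsilon n}\Big)^{\beta/d}\Big\}.
$$
Up to constants, a small accuracy $\alpha$ is therefore attainable exactly when
$$n\gtrsim\frac\ell\varepsilon\Big(1+\frac D\ell\Big)^{\frac d{2\beta+2d}}\alpha^{-d/\beta}.$$
The exponent of $D$ tends to zero as $\beta$ grows, in agreement with the results for subspaces. When $\delta=0$, we have $\ell\ge D$, and no amount of smoothness improves on linear growth.

The estimate also yields synthetic data. Let $C\Phi\le\alpha\le1$. On the event of Theorem 4(a), a maximal $3\alpha$-separated subset of $\widehat{\mathcal M}$ has $O(\alpha^{-d})$ points by (1), and every record is within $O(\alpha)$ of it. Round the records to this set and release a Laplace histogram. The result is a $(2\varepsilon,\delta)$-private measure within expected 1-Wasserstein distance $O(\alpha+\alpha^{-d}/(\varepsilon n))$ of the empirical measure.

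## 4. Computational considerations

We count the real arithmetic operations and random draws of Algorithm 2.

*Atlas.* Projecting the data costs $O(nD\log(nD))$. Since $\#\mathcal Z\le(C/\rho^2)^m$ and $K$ is constant, all scores can be listed in time $(nD)^{O(1)}$.

*Local fits and weights.* Each radius involves $O(n)$ fits, costing $O(D)$ each, and comparisons costing $O(nk_sD)$ in total. There are $O(\log n)$ radii. We always have $k_s\le n$. If $\sigma\lesssim s_0$, then with high probability only radii with $k_s\lesssim\ell/\varepsilon$ are visited.

*Scale selection and release.* These cost $O(nD)$ at each of $O(\log n)$ scales.

The total is polynomial in $n$ and $D$. The exponent in the atlas step depends on the model constants, and we have not optimized it. We make no claim about the running time of the estimator in Theorem 3.

## 5. Proofs

Section 5.1 bounds the sensitivity of the projected fit, and Sections 5.2–5.4 prove the three theorems. In proving accuracy we may assume that $\omega$ is smaller than any given constant and that $B\le1$, since the loss is at most 2. Events of probability $O(\eta)$ contribute $O(\omega)$ to the risk.

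### 5.1 Sensitivity estimate

**Lemma 6.** *Fix an atlas and a radius $\lambda$ with $k\ge80$. Consider any two neighbors, and mark the quantities of the second with a prime. Then $|W(\lambda)-W'(\lambda)|\le2$. If $W(\lambda)\ge k/20$, then for every dyadic $r\in[s,1]$,*
$$
\Big(\sum_{R\in\Lambda_r}\|\operatorname{Proj}_r(\bar H-\bar H')\|_R^2\Big)^{1/2}\le\frac{C_6\lambda}{nr^d},\qquad |E_r-E_r'|\le\frac{C_6\lambda}{k}.
$$

*Proof.* Fix $Q$, and let $b_0$ be the block of the replaced record. We have $|w_b-w_b'|\le1$ for $b\ne b_0$, and $w_{b_0},w_{b_0}'\le k/3$. The total weights thus differ by at most $2k$, which proves the first claim.

Now let $W(\lambda)\ge k/20$. Both total weights are then at least $k^2/40$. Take any two fits of positive weight, from either data set. Each is within $\lambda$ of the fits of more than $2k/3$ blocks. These two sets of blocks have a common element other than $b_0$, so the two fits are within $2\lambda$ of each other.

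Subtract one fit of positive weight from all the fits. Both weighted means then have norm at most $2\lambda$. Their numerators differ by at most $4\lambda k$, and their denominators by at most $2k$. Hence
$$\|\bar H-\bar H'\|_Q\lesssim\lambda/k .$$

By (2), the difference vanishes outside $2K$ cubes of side $s$. For any integrable $F$ and $R\in\Lambda_r$, an orthonormal expansion gives
$$\sup_R|\operatorname{Proj}_rF|\lesssim r^{-d}\int_R|F|.\tag{4}$$
So $\operatorname{Proj}_r(\bar H-\bar H')$ is supported on at most $2K$ cubes and is bounded by $C(\lambda/k)(s/r)^d$. Since $k\ge c_0ns^d$, the first inequality follows. The second follows from the triangle inequality. ∎

### 5.2 Proof of Theorem 3

By (2), one record affects at most $2K$ scores at scale $t$, each by at most 1. Given the earlier outputs, this scale is therefore $(\varepsilon_t,0)$-private. Since $\varepsilon/4+\sum_t\varepsilon_t\le\varepsilon$, privacy follows by composition.

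Work on the event of Lemma 2, and take $C_4\ge C_2$. Any two defined fits on $Q\in\Lambda_t$ are within $2\lambda_t$ of each other. Hence the ball of radius $\lambda_t$ around any one of them has score at least $0.9k_t$. Moreover,
$$u_Q(H)>0\quad\Longrightarrow\quad\sup_Q|H-g|\le C\lambda_t,\tag{5}$$
with $C$ independent of $C_3$.

Suppose that the draw for the parent of $Q$ had positive score. By (5) and $\lambda_{2t}\le2^\beta\lambda_t$, the ball of high score lies inside the sampling ball when $C_3$ is large. The same holds at $t=1$, because $|g|\le1$. Comparing volumes gives
$$\mathbb P\{u_Q(\widehat H_Q)=0\}\le C_3^{ND}\exp\big(-0.9\,\varepsilon_tk_t/(4K)\big).$$

Now $\varepsilon_tk_t\gtrsim\varepsilon ns^d\ge C_4^d(D+\log n)$. For large $C_4$ the probability is at most $\eta/n$. There are $O(n)$ cubes in all, so every draw has positive score with probability $1-O(\eta)$. Then (5) gives $\sup|\widehat g-g|\lesssim\lambda_s\lesssim\omega$, and (3) concludes the proof. ∎

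### 5.3 Proof of Theorem 4

There are $O(\log n)$ radii, and each has $k\ge c_0C_5^d\ell/\varepsilon$. Choose $C_5\ge C_2$ so large that, for every radius, $k\ge80$ and the slack of step 2 at $\gamma=\delta\eta/2$ is at most $k/20$.

*Privacy.* Fix neighbors $x,x'$. By Proposition 1 and Lemma 6, steps 1 and 2 together are $(\varepsilon/2,0)$-private. Call their outcome *safe* if no radius is returned, or if the returned radius has $W(\lambda)\ge k/20$ on $x$. On input $x$, the outcome is unsafe with probability at most $\delta/2$.

Given a safe outcome, Lemma 6 supplies the sensitivities used in steps 3 and 4 for the pair $x,x'$. These steps then satisfy the privacy inequality with parameters $(\varepsilon/4,0)$ and $(\varepsilon/4,\delta/2)$. Integrating over the outcome of the first two steps gives $(\varepsilon,\delta)$-privacy.

*The selected radius.* Work on the event of Lemma 2, and assume that the slack bound of step 2 holds. Let $\lambda_*$ be the least dyadic number that is at least $C_7\omega$, and put $s_*=s(\lambda_*)$. If $C_7\ge2C_2$, then Lemma 2(b) applies at scale $s_*$.

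We also have $s_*^\beta\lesssim\omega+\lambda_*^2$, with a constant independent of $C_7$. Taking $C_7$ large and then $\omega$ small makes $\lambda_*$ a radius and ensures
$$2C_1(s_*^\beta+\sigma+\eta)\le\lambda_* .$$
All defined fits on a cube are then within $\lambda_*$ of each other, so
$$W(\lambda_*)\ge0.9\,(0.9-\tfrac23)\,k_{s_*}=0.21\,k_{s_*}.$$

This radius cannot be rejected. Step 2 therefore returns some $\lambda\le\lambda_*$, and it satisfies $W(\lambda)>0$. On each cube, $\bar H$ is a convex combination of defined fits. Lemma 2(a) now yields
$$\lambda\lesssim\omega,\qquad\sup|\bar H-g|\lesssim\omega.\tag{6}$$

*The selected scale.* For $R\in\Lambda_r$, take $H$ from Proposition 1(c). On $R$ we have
$$\bar H-\operatorname{Proj}_r\bar H=(\bar H-H)-\operatorname{Proj}_r(\bar H-H).$$
Hence $E_r\lesssim r^\beta+\omega$, by (4) and (6). Since $\log n\le\ell$, we also have
$$\nu_r\lesssim B'r^{-d},\qquad B':=B+\omega^{1+d/\beta}\lesssim1 .$$

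The slack of step 3 at $\gamma=\eta$ is $O(\lambda\log n/(k\varepsilon))=O(\omega)$. As $E_s=0$, with probability at least $1-\eta$ we have
$$E_{\widehat r}\le\nu_{\widehat r}+C\omega,\qquad\text{and}\qquad \nu_{2\widehat r}\le E_{2\widehat r}+C\omega\ \text{ if }\widehat r<1 .$$
If $\widehat r<1$, the identity $\nu_{\widehat r}=2^d\nu_{2\widehat r}$ gives
$$\nu_{\widehat r}\lesssim\omega+\min\{\widehat r^{\,\beta},B'\widehat r^{-d}\}\le\omega+(B')^{\beta/(\beta+d)}\lesssim\Phi.$$
If $\widehat r=1$, then $\nu_{\widehat r}\lesssim B'\lesssim\Phi$ directly.

*The release.* By Gaussian concentration and a union bound over $O(n)$ cubes, $\sup|G|\lesssim\sqrt{D+\log n}$ with probability at least $1-\eta$. Therefore
$$\sup|\widehat g-g|\lesssim\nu_{\widehat r}+E_{\widehat r}+\omega\lesssim\Phi .$$
With (3), this proves (a), and (b) follows. ∎

### 5.4 Proof of Theorem 5

The upper bound is Theorem 3 or Theorem 4, according to which term attains the minimum in $\ell$. For the lower bound we treat the three contributions to $\Phi$ separately.

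Fix a smooth closed hypersurface $\mathcal M_0\subset B_{1/2}(0)\subset\mathbb R^{d+1}$ containing a flat cube $[-2a_0,2a_0]^d\times\{0\}$. Put $D'=D-d-1$, so that $D'\ge D/(d+2)$. For a smooth map $g:\mathbb R^d\to\mathbb R^{D'}$ supported in $[-a_0,a_0]^d$, extend $g$ by zero to $\mathcal M_0$ and set
$$\mathcal M_g=\{(y,g(y)):y\in\mathcal M_0\}.$$

Call $g$ *admissible* if $\|g\|_\beta$ is below a small constant depending on $d$ and $q$. Such a $g$ is 1-Lipschitz on $\mathcal M_0$, and $\mathcal M_g$ satisfies (A1) with constants depending only on $d$ and $q$. Indeed, the local parametrizations inherited from $\mathcal M_0$ have bounded $\beta$-norm. Applying the inverse function theorem in dimension $d$ to their tangential components puts them in graph form. No other sheet comes nearby, because the projection onto $\mathcal M_0$ is a 1-Lipschitz bijection.

If $y$ is uniform on $\mathcal M_0$, then $(y,g(y))$ satisfies (A2). The Lipschitz property also gives, for admissible $g$ and $g'$,
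$$d_H(\mathcal M_g,\mathcal M_{g'})\ge\tfrac12\sup|g-g'|.\tag{7}$$
Below, $y_1,\dots,y_n$ are independent and uniform on $\mathcal M_0$. We fix a smooth function $\chi\ge0$ supported in $[-1,1]^d$, with $\chi(0)=1$ and $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$.

We use group privacy in the following form. Suppose that two coupled data sets differ in more than $t$ records with probability at most $\gamma$. Let $E$ be an event determined by the output and by auxiliary variables independent of the estimator's internal randomness. Conditioning and iterating the privacy inequality shows that its probabilities under the two data sets satisfy
$$\mathbb P(E)\le e^{\varepsilon t}\big(\mathbb P'(E)+n\delta\big)+\gamma.\tag{8}$$

**The noise term.** Noiseless samples from $\mathcal M_0\times\{0\}$ are also valid noisy samples from its translate by $\min\{\sigma,\frac12\}$ in the last coordinate. Hence $\mathcal R\gtrsim\min\{\sigma,1\}$.

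**The sampling term.** We use a packing argument (Hardt and Talwar, 2010). Let $s=c_1\min\{1,\ell/(\varepsilon n)\}^{1/d}$. The unit sphere of $\mathbb R^{D'}$ contains a $\frac12$-separated set of at least $e^{c'D}$ points, for some $c'=c'(d)\in(0,\frac12]$. Consider the maps
$$g=c_2s^\beta\,\theta\,\chi((\cdot-u)/s),$$
where $\theta$ ranges over this set and $u$ over a grid of spacing $2s$ in $[-a_0/2,a_0/2]^d$. They are admissible when $c_1$ and $c_2$ are small. By (7), their manifolds are $c_2s^\beta/4$-separated.

Since $\varepsilon n\ge\sqrt n$ and $\ell\le D+\log n$, their number $J$ satisfies
$$J\gtrsim c_1^{-d}\,\frac{\sqrt n}{\ell}\,e^{c'D}\ge c_1^{-d}\,\frac{e^{c'\ell}}{\ell}.$$
Thus $J>4e^{c'\ell/2}$ if $c_1$ is small enough.

Suppose that a private estimator has risk at most $c_2s^\beta/40$. The events $E_g=\{d_H(\widehat{\mathcal M},\mathcal M_g)<c_2s^\beta/8\}$ are disjoint, and $E_g$ has probability at least $3/4$ under the data $(y_i,g(y_i))$. These data differ from $(y_i,0)$ in $O(ns^d)$ records on average. By Markov's inequality, (8) applies with $t=c'\ell/(2\varepsilon)$ and $\gamma=1/4$ when $c_1$ is small.

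Moreover, $e^{\varepsilon t}n\delta\le n\sqrt\delta\le1/4$. Every $E_g$ therefore has probability at least $e^{-c'\ell/2}/4$ under the data $(y_i,0)$, which contradicts the bound on $J$. Together with the noise term, this proves
$$\mathcal R\gtrsim\min\{1,\omega\}.\tag{9}$$

**The ambient term.** Put $\Theta=\min\{1,B\}^{\beta/(\beta+d)}$. It remains to show that $\mathcal R\gtrsim\Theta$. By (9), we may assume $\Theta\ge C_8\omega$, for a large constant $C_8$. Then
$$B\ge C_8\,\omega^{1+d/\beta}\ge C_8\,\omega\ell/(\varepsilon n).$$
It follows that $D\ge C_8^2\ell$, and in particular $\ell=\log(1/\delta)$.

We embed a Gaussian mean problem in the manifold, with one Gaussian vector for each small patch. We then apply a fingerprinting argument (Dwork et al., 2015; Kamath et al., 2019) to the patches instead of the records. Define
$$
s=c_1\Big(\frac{\ell}{\varepsilon n}\Big)^{1/d},\qquad r=c_3\Theta^{1/\beta},\qquad h=c_2r^\beta,\qquad w=c_2(s^\beta+\sigma).
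$$
The small constants $c_1,c_2$ are chosen first, then $c_3$, and finally $C_8$. For large $C_8$ we have $s\le r$ and $w\le10^{-3}h$.

*Step 1: the prior.* Let $b_j=\chi(\cdot/r)\,\chi(\cdot/s-j)$, and let $\mathcal J$ be the set of $j\in\mathbb Z^d$ with $b_j\not\equiv0$. Then $\#\mathcal J\lesssim(r/s)^d$ and $\sum_jb_j=\chi(\cdot/r)$. Draw $\theta$ and $(\xi_j)_{j\in\mathcal J}$ independently from $N(0,\mathrm{Id}_{D'}/D')$, and set
$$Z_j=h\theta+w\xi_j,\qquad X_i=\Big(y_i,\ \sum_jZ_jb_j(y_i)\Big).$$
We can write
$$\sum_jZ_jb_j=g+c_2\sigma\sum_j\xi_jb_j,\qquad g:=h\theta\,\chi(\cdot/r)+c_2s^\beta\sum_j\xi_jb_j .$$

Let $\Omega$ be the event that $\theta$ and all the $\xi_j$ have norm at most 2. Since $\#\mathcal J\lesssim n$ and $D\ge C_8^2\log(nD)$, Gaussian concentration gives
$$\mathbb P(\Omega^c)\le(\#\mathcal J+1)e^{-D'/2}\le10^{-3}.$$
The supports of the $b_j$ have bounded overlap, so on $\Omega$ we have $\|g\|_\beta\lesssim c_2$. The remaining term has norm at most $2c_2\sigma\le\sigma$. Thus, conditionally on any value of $(\theta,\xi)$ in $\Omega$, the data follow the model with manifold $\mathcal M_g$.

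*Step 2: accuracy forces correlation.* Suppose that a private estimator has risk at most $10^{-6}h$, and put $\alpha=10^{-3}h$. With probability at least $0.998$, the event $\Omega$ holds and $d_H(\widehat{\mathcal M},\mathcal M_g)\le\alpha$.

Select measurably a point $(\widehat y,\widehat v)\in\widehat{\mathcal M}$ minimizing $|\widehat y|$. Let $\widehat\theta=\widehat v/|\widehat v|$, or a fixed unit vector if $\widehat v=0$. On the preceding event, $|\widehat y|\le\alpha$, and the Lipschitz property gives $|\widehat v-g(0)|\le3\alpha$. Also $|g(0)-h\theta|\le2w\le2\alpha$. Hence $|\widehat v-h\theta|\le5\alpha$, which implies $\langle\widehat\theta,\theta\rangle\ge|\theta|-0.01$.

Using $\mathbb E|\theta|\ge\sqrt{2/\pi}$, and Cauchy–Schwarz on the complementary event, we obtain
$$\mathbb E\langle\widehat\theta,\theta\rangle\ge\sqrt{2/\pi}-0.01-2\sqrt{0.002}>\tfrac12 .$$
The centered Gaussian vector $\theta/h-\sum_j\xi_j/w$ is uncorrelated with every $Z_j$. It is therefore independent of the data, and of $\widehat\theta$. Consequently,
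$$\sum_{j\in\mathcal J}\mathbb E\langle\widehat\theta,\xi_j\rangle=\frac wh\,\mathbb E\langle\widehat\theta,\theta\rangle\ge\frac w{2h}.\tag{10}$$

*Step 3: privacy limits correlation.* Fix $j$, and form a second data set by replacing $\xi_j$ with an independent copy. Only the records with $b_j(y_i)\neq0$ change. Their number is binomial, with mean $\mu\lesssim ns^d$. Put $t=\ell/(2\varepsilon)$. For small $c_1$ we have $\mu\le t/e^2$, so this number exceeds $t$ with probability at most $(e\mu/t)^t\le e^{-\ell/2}$.

The unit vector $\widehat\theta'$ computed from the second data set is independent of $\xi_j$. Hence $\langle\widehat\theta',\xi_j\rangle\sim N(0,1/D')$, and (8) gives
$$
\mathbb P\big\{\langle\widehat\theta,\xi_j\rangle>\sqrt{2\ell/D'}\big\}\le e^{\ell/2}(e^{-\ell}+n\delta)+e^{-\ell/2}=(n+2)\sqrt\delta\le\frac1D .
$$
Since $\mathbb E|\xi_j|^2=1$, Cauchy–Schwarz yields
$$\mathbb E\langle\widehat\theta,\xi_j\rangle\le\sqrt{2\ell/D'}+D^{-1/2}\lesssim\sqrt{\ell/D}.$$

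Inserting this in (10) gives $w/h\lesssim(r/s)^d\sqrt{\ell/D}$, that is,
$$r^{\beta+d}\gtrsim(s^\beta+\sigma)\,s^d\sqrt{D/\ell}\gtrsim B .$$
The constants here do not depend on $c_3$. But $r^{\beta+d}\le c_3B$, a contradiction for small $c_3$. Hence $\mathcal R\ge10^{-6}h\gtrsim\Theta$. ∎

## Appendix A. Additional proofs

**Proof of Proposition 1.** The matrix $\Pi$ is independent of the data, the score has sensitivity 1, and steps 3 and 4 are post-processing. This proves privacy.

We choose $\rho$ first, and then require $\omega$ to be small. We may thus assume that $\sigma,\eta\le\rho^2$ and that $\varepsilon n/\log(nD)$ is as large as needed. Constants in $O(\rho)$ and $O(\rho^2)$ do not depend on $\rho$.

*The projection.* Let $\mathcal N$ be an $\eta$-net of $\mathcal M$ with $O(\eta^{-d})$ points. For $p\in\mathcal N$, let $J_p$ be the Taylor polynomial of $\psi_p$ at $0$ of degree $\lceil\beta\rceil-1$. Let $V_p\supset T_p$ be the span of its nonconstant coefficients.

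On a fixed subspace of dimension $O(1)$, the map $\Pi$ preserves all norms up to a factor $1\pm0.1$, except with probability $Ce^{-cm}$. This follows from Achlioptas (2003) and a net argument. With probability at least $1-\eta$, we therefore have both of the following, for all $p,p'\in\mathcal N$:
$$0.9|w|\le|\Pi w|\le1.1|w|\qquad\text{for }w\in V_p+V_{p'}\text{ and for }w=\zeta_i,\tag{11}$$
$$0.9|w|-\eta\le|\Pi w|\le1.1|w|+\eta\tag{12}$$
for every $w$ of the form $x$, $x-x'$, $\varphi_p(v)-\varphi_p(v')$ or $\psi_p(v)-J_p(v)$, with $x,x'\in\mathcal M$. To obtain (12), note that these vectors have an $\eta/(4\sqrt D)$-net of size $(nD)^{O(1)}$, and that $\|\Pi\|\le\sqrt D$.

*The centers.* By (1) and Chernoff's bound on a $\rho^2/2$-net, there is $\kappa=\kappa(\rho)>0$ such that, with probability at least $1-\eta$, every ball $B_{\rho^2}(x)$ with $x\in\mathcal M$ contains at least $\kappa n$ of the $Y_i$. Take $K=\lceil C\rho^{-2d}\rceil$, so that $\mathcal M$ has a $\rho^2$-net of $K$ points, with repetitions allowed. Projecting this net and rounding it to $\mathcal Z$ gives a tuple with score at least $\kappa n$. Hence
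$$\mathbb P\{u(S)\le0\}\le(\#\mathcal Z)^Ke^{-\varepsilon\kappa n/8}\le\eta .$$

Suppose that $u(S)>0$. Then each $z_a$ is within $5\rho^2$ of a projected record. Also, each ball $B_{\rho^2}(x)$ contains some $Y_i$ with $\operatorname{dist}(\Pi X_i,S)\le5\rho^2$. By (11) and (12),
$$d_H(S,\Pi\mathcal M)\le9\rho^2.\tag{13}$$

*The frames.* Fix $a$ and drop it from the notation. Choose $p\in\mathcal N$ with $|\Pi p-z|\le12\rho^2$. By (A1), (12) and (13), every $z'\in S\cap B_\rho(z)$ satisfies $z'-z=\Pi v+O(\rho^2)$ for some $v\in T_p$. Conversely, every $v\in T_p$ with $|v|=\rho/2$ arises in this way.

Taking $d$ orthogonal such vectors shows that the maximal volume in step 3 is at least $(\rho/4)^d$. The selected vectors have length at most $\rho$, so their least singular value is at least a multiple of $\rho$ depending only on $d$. Their span therefore makes an angle $O(\rho)$ with $\Pi T_p$.

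Now let $p'\in\mathcal N\cap B_{4\sqrt d\rho}(p)$. By (A1), each unit vector of $T_{p'}$ is within $O(\rho)$ of $T_p$. Applying (11) to the difference, we get for small $\rho$
$$0.8|v|\le|A\Pi v|\le1.1|v|\qquad(v\in T_{p'}).\tag{14}$$

*The maps.* Put $\mathcal M'=\mathcal M\cap B_{4\sqrt d\rho}(p)$. For $x=\psi_p(v)$ and $x'=\psi_p(v')$ in $\mathcal M'$, we have $|\varphi_p(v)-\varphi_p(v')|\le O(\rho)|v-v'|$. Thus (12) and (14) give
$$|x-x'|\le4\big(\rho|\pi(x)-\pi(x')|+\eta\big).\tag{15}$$

For $u\in I$, consider the continuous map
$$v\mapsto(A\Pi|_{T_p})^{-1}\big(\rho u-A(\Pi p-z)-A\Pi\varphi_p(v)\big).$$
On the ball $\{|v|\le\sqrt d\rho\}$ its norm is at most $1.25(\sqrt d\rho/2+O(\rho^2))$, so it sends this ball into itself. By Brouwer's theorem it has a fixed point $v$. Set $g(u)=\psi_p(v)$. Then
$$\pi(g(u))=u,\qquad|g(u)-p|\le2\sqrt d\rho,\qquad|\Pi g(u)-z|\le1.5\sqrt d\rho .$$

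For (a), let $x\in\mathcal M$, and use (13) to choose a chart with $|\Pi x-z|\le9\rho^2$. Then $x\in\mathcal M'$ and $\pi(x)\in I$, so $|x-g(\pi(x))|\le4\eta$ by (15).

For (b), note that $X_i\in U$ implies $Y_i\in\mathcal M'$, and that $\rho|\pi(X_i)-\pi(Y_i)|\le1.1\sigma$. Now apply (15) to $Y_i$ and $g(\pi(X_i))$.

For (d), suitable constants give $|\Pi X_i-\Pi g(u)|\le1.1\sigma+1.1ct+\eta<\rho t/2$. This implies both conclusions.

For (c), constants may depend on $\rho$, which is now fixed. Let $u_0$ be the center of $Q$, and take $p'\in\mathcal N$ within $\eta$ of $g(u_0)$. By (11), (12) and (14), the polynomial map $F=\pi\circ J_{p'}$ has bounded coefficients, and $dF(0)$ has a bounded inverse. Let $H$ be the Taylor polynomial of degree $q$ of $J_{p'}\circ F^{-1}$ at $F(0)$.

By the chain rule, the coefficients of $H$ are linear combinations of those of $J_{p'}$, with bounded scalar weights. So $J_{p'}-H\circ F$ is a polynomial with bounded coefficients and no terms of degree at most $q$. It is therefore $O(|v|^{q+1})$ for $|v|\le1$.

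For $u\in Q$, (15) gives $g(u)=\psi_{p'}(v)$ with $|v|\lesssim t+\eta$. By Taylor's theorem and (12), both $|g(u)-J_{p'}(v)|$ and $|u-F(v)|$ are $O(t^\beta+\eta)$. Hence
$$|g(u)-H(u)|\le|g(u)-J_{p'}(v)|+|J_{p'}(v)-H(F(v))|+|H(F(v))-H(u)|\lesssim t^\beta+\eta.\qquad∎$$

**Proof of Lemma 2.** (a) Take $H$ from Proposition 1(c). By Proposition 1(b), the interpolated values differ from those of $H$ by $O(t^\beta+\sigma+\eta)$. Interpolation reproduces $H$ and has bounded Lagrange polynomials, which proves the claim.

(b) By Proposition 1(d), if $C_2$ is large there is a constant $c>0$ with the following property. To each node cube at scale $t$ corresponds a point $x\in\mathcal M$ such that any $Y_i\in B_{ct}(x)$ supplies a node in that cube. It thus suffices to show that, simultaneously for all $x\in\mathcal M$, at most $k_t/(10N)$ blocks miss $B_{ct}(x)$. This event does not involve the atlas.

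Take a $ct/2$-net of $\mathcal M$, of size $O(t^{-d})=O(n)$. Each block has at least $1/(4c_0t^d)$ indices. By (1), if $c_0$ is small, a block misses the ball of radius $ct/2$ around a given net point with probability at most $1/(20N)$. The blocks are independent. By Hoeffding's inequality, more than $k_t/(10N)$ of them miss this ball with probability at most $\exp(-k_t/(200N^2))$.

Finally, $k_t\ge c_0C_2^d\log n$. For large $C_2$, a union bound over the net and the $O(\log n)$ scales completes the proof. ∎
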